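# Entrywise Error Bounds for Semi-Random Spectral Ranking without a Dynamic Range Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known entry-wise guarantees for spectral ranking under the Bradley-Terry-Luce (BTL) model deteriorate with the ratio of the largest score to the smallest, so one very weak item can make them vacuous. We remove this dependence for the unweighted spectral method against a semi-random adversary. Let $\boldsymbol\pi$ be any normalized score vector on $n$ items, and let $N=1/\|\boldsymbol\pi\|_\infty$. Each pair is compared $k$ times with probability $p$, and an adversary adds arbitrary further comparisons. If $Np\gtrsim\log n$, the relative $\ell^\infty$ error is $O(\sqrt{\log(n)/(Npk)})$ with high probability, with an absolute constant. No spectral gap condition, regularity condition, or reweighting is needed. This bound is one case of a theorem that gives each item its own error bound. We show that, at polynomially small failure probability, no estimator improves the $\ell^\infty$ rate near any such score vector, and that an adversary can force the spectral method to attain each item-wise bound.

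## 1 Introduction

*Ranking from pairwise comparisons* asks for the relative quality of $n$ items given noisy contests between pairs of them. In the Bradley-Terry-Luce (BTL) model [3, 15], item $i$ has a score $\alpha_i>0$ and beats item $j$ with probability $\alpha_i/(\alpha_i+\alpha_j)$. The spectral method, or rank centrality [17], estimates the normalized score vector $\boldsymbol\pi$ by the stationary distribution of a random walk that moves from losers to winners. On an Erdős-Rényi graph with edge probability $p$ and $k$ comparisons per edge, its relative $\ell^\infty$ error is $O(\sqrt{\log(n)/(npk)})$, provided that the *dynamic range* $h=\max_i\alpha_i/\min_i\alpha_i$ is bounded [4].

This guarantee assumes homogeneity of both the graph and the scores. Lee, Makur, and Singh [13] relaxed the first assumption by letting a *semi-random adversary* raise the sampling probabilities. Their main theorem [13, Theorem 3.1] retains the rate under a variation condition on those probabilities and a constant lower bound on the spectral gap of the walk. They also treat a reweighted method, for which they obtain the same rate when $np\gtrsim\sqrt n$. Yang and Ma [22] then showed that the unweighted method needs neither condition, with the error bound $O(h\log^{3/2}(n)/\sqrt{npk})$ when $np\gtrsim\log n$ and $npk\gtrsim h^2\log n$.

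All of these bounds depend on $h$, which is large in simple situations. If the scores are drawn uniformly from $(0,1)$, then $h$ is typically of order $n$. For $k=1$, even a bound that grew only like $\sqrt h$ would then be vacuous on the complete graph. There is also a real obstacle to the usual analysis. A weak item may lose every comparison, which makes the walk reducible. It may also beat a strong item once and receive far more than its true mass. Hence the estimate cannot be uniformly close to $\boldsymbol\pi$ in a multiplicative sense.

*In this work, we show that errors on weak items do not spread to the others, even when an adversary chooses additional comparisons.* The accuracy of the spectral method is governed by the effective number of items $N=\sum_i\alpha_i/\max_i\alpha_i$ and by truncated versions of this quantity.

### 1.1 Contributions

- We bound the entry-wise error of the unweighted spectral method for arbitrary scores against a semi-random adversary (Theorem 3.1).
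  - The relative $\ell^\infty$ error is $O(\sqrt{\log(n)/(Npk)})$ whenever $Np\gtrsim\log n$ (Corollary 3.2). This removes the dynamic range, variation, and spectral gap assumptions of [13, Theorem 3.1]. To our knowledge, it is new even without an adversary.
  - Expressed in terms of $h$, the theorem improves the bound of [22] in our model by a factor of $\sqrt h\log n$ (Corollary 3.3).
- We prove matching lower bounds at polynomially small failure probability.
  - The $\ell^\infty$ rate is locally optimal among all estimators (Proposition 4.1), and the condition $Np\gtrsim\log n$ cannot be weakened in terms of $N$ (Proposition 4.2).
  - The item-wise bounds describe the worst case of the spectral method up to an absolute constant (Theorem 4.3).

### 1.2 Related Work

Negahban, Oh, and Shah [17] bounded the $\ell^2$ error of rank centrality. Chen, Fan, Ma, and Wang [4] obtained the optimal $\ell^\infty$ rate on Erdős-Rényi graphs by a leave-one-out argument, matching the top-$K$ lower bound of [5]. Their extension to growing dynamic range has requirements polynomial in $h$. The role of the dynamic range in the existence and $\ell^2$ error of the maximum likelihood estimator (MLE) is studied in [2].

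Semi-random sampling was brought to BTL estimation by [21], which analyzes a reweighted MLE. The works closest to ours are [13] and [22]. The latter also covers arbitrary fixed graphs and adversaries who see the initial outcomes, and we treat neither setting. Han, Luo, and Xu [8] analyze the MLE on general graphs with bounded dynamic range.

Our proof uses several known ideas. The perturbation identity for stationary distributions goes back to Schweitzer [20]. Tracking random rank-one changes of a Laplacian with a stopped martingale is familiar from graph algorithms [12, 19]. We rescale the rows of the chain, as in [1], and add teleportation, as in PageRank [18], but only within the analysis. Our use of both time directions is in the spirit of Lyons and Zheng [16]. A logarithmic $\ell^1$ bound for voltages, analogous to one step of Lemma 5.2, appears in [8, Lemma 2].

### 1.3 Notation

Let $[n]=\{1,\dots,n\}$ with $n\ge2$. For a probability vector $\boldsymbol\mu$, a set $B$, and functions $f,g$ on $[n]$, we write $\mu(B)=\sum_{i\in B}\mu_i$, $\mu(f)=\sum_i\mu_if(i)$, $\langle f,g\rangle_\mu=\mu(fg)$, and $\|f\|_\mu^2=\mu(f^2)$. We set $\operatorname{osc}(f)=\max f-\min f$, and $\mathbf 1_B$ is the indicator of $B$. All constants, including those in $O(\cdot)$ and $\gtrsim$, are absolute. The value of $C$ may change between occurrences.

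## 2 Problem Formulation

### 2.1 Bradley-Terry-Luce Model

The scores $\alpha_1,\dots,\alpha_n$ are arbitrary positive numbers, and $\pi_i=\alpha_i/\sum_j\alpha_j$. Item $j$ wins a comparison with item $i$ with probability $\pi_j/(\pi_i+\pi_j)$. For a *level* $\theta\in(0,\|\boldsymbol\pi\|_\infty]$, define

$$
M(\theta)\triangleq\frac{\sum_j\min\{\pi_j,\theta\}}{\theta},\qquad N(\theta)\triangleq\frac{\sum_j\min\{\pi_j,\theta\}}{\|\boldsymbol\pi\|_\infty},\qquad N\triangleq\frac1{\|\boldsymbol\pi\|_\infty}.
$$

Then $N(\theta)\le N\le M(\theta)\le n$, and $N(\theta)=N=M(\theta)$ at $\theta=\|\boldsymbol\pi\|_\infty$. Moreover, $N\ge n/h$.

### 2.2 Semi-Random Observation Graph Model

A base graph $\mathcal G_0=([n],\mathcal E_0)$ contains each pair independently with probability $p$. Each of its edges is scheduled for $k\ge1$ comparisons. A possibly randomized adversary, who knows $\mathcal G_0$ and $\boldsymbol\pi$, then schedules any finite number of further comparisons on any pairs. Finally, all outcomes are drawn independently from the BTL model. The estimator is not told which comparisons were added.

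This includes the model of [13], where each pair is sampled independently with probability $q_{ij}\in[p,1]$. Indeed, the adversary can add $k$ comparisons on each pair outside $\mathcal E_0$ independently with probability $(q_{ij}-p)/(1-p)$.

### 2.3 Spectral BTL Estimation

Let $Z_{ij}$ be the number of times that $j$ beats $i$, and let $d>0$ be at least the number of comparisons involving any one item. The empirical Markov matrix is

$$
\hat S_{ij}\triangleq Z_{ij}/d\quad(i\ne j),\qquad \hat S_{ii}\triangleq1-\sum_{j\ne i}\hat S_{ij}.
$$

The spectral method returns a stationary distribution $\hat{\boldsymbol\pi}$ of $\hat S$. The choice of $d$ does not affect the stationary distributions. When every observed pair is compared $k$ times, this is the unweighted estimator of [13, 17].

## 3 Main Results on Spectral Method

### 3.1 Entry-Wise Error Bounds

**Theorem 3.1 (Entry-Wise Error Bounds for Arbitrary Scores).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\boldsymbol\pi$ be any score vector, and let $\theta\in(0,\|\boldsymbol\pi\|_\infty]$ satisfy*

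$$
M(\theta)\,p\ge c_0\log n\qquad\text{and}\qquad N(\theta)\,pk\ge c_0\log n. \tag{1}
$$

*Then, for every adversary, with probability at least $1-O(n^{-10})$, the matrix $\hat S$ has a unique stationary distribution and*

$$
\forall i\in[n],\quad|\hat\pi_i-\pi_i|\le c_1\max\{\pi_i,\theta\}\sqrt{\frac{\log n}{N(\theta)\,pk}}.
$$

We outline the proof in Section 5 and give it in full in Appendix B. The level $\theta$ is not an input to the algorithm. Items above the level receive a multiplicative guarantee, and items below it receive an additive one. The theorem does not require $\hat S$ to be irreducible, so it also covers cases in which the MLE does not exist.

**Corollary 3.2 (Error Bounds in Terms of the Effective Number of Items).** *Suppose that $Np\ge c_0\log n$. For every $k\ge1$ and every adversary, with probability at least $1-O(n^{-9})$,*

$$
\frac{\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|_\infty}{\|\boldsymbol\pi\|_\infty}\le c_1\sqrt{\frac{\log n}{Npk}},\qquad\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|_1\le C\sqrt{\frac{\log n}{Npk}}, \tag{2}
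$$

*and every item with $N(\pi_i)pk\ge c_0\log n$ satisfies*

$$
\left|\frac{\hat\pi_i}{\pi_i}-1\right|\le c_1\sqrt{\frac{\log n}{N(\pi_i)\,pk}}. \tag{3}
$$

*Proof.* Since $M(\theta)\ge N$, the first condition in (1) holds at every level. A union bound over the levels $\theta=\pi_i$ that satisfy the second condition gives (3). The level $\theta=\|\boldsymbol\pi\|_\infty$ is among them and gives the $\ell^\infty$ bound.

On this event, $(\pi_i-\hat\pi_i)_+\le C\pi_i\sqrt{\log(n)/(N(\pi_i)pk)}$ for all $i$. For the items not covered by (3), this holds because $\hat\pi_i\ge0$. Sort the scores in increasing order and put $t_i=\sum_{j\le i}\pi_j$. Then $N(\pi_i)\ge Nt_i$ and $\sum_i\pi_i/\sqrt{t_i}\le\int_0^1t^{-1/2}dt=2$. The identity $\|\hat{\boldsymbol\pi}-\boldsymbol\pi\|_1=2\sum_i(\pi_i-\hat\pi_i)_+$ finishes the proof. ∎

For bounded $h$, the first bound in (2) is the conclusion of [13, Theorem 3.1]. The same rate now holds whenever the *average* score is a constant fraction of the largest. For example, independent uniform scores on $(0,1)$ have $N\ge n/4$ except with exponentially small probability. Their error is therefore $O(\sqrt{\log(n)/(npk)})$ as soon as $np\ge4c_0\log n$.

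### 3.2 Bounds for Finite Dynamic Range and Top-$K$ Ranking

The level $\theta=\min_i\pi_i$ has $M(\theta)=n$ and $N(\theta)=n/h$. It gives the following form of the theorem, which can be compared directly with [22].

**Corollary 3.3 (Error Bound in Terms of the Dynamic Range).** *If $np\ge c_0\log n$ and $npk\ge c_0h\log n$, then $\max_i|\hat\pi_i/\pi_i-1|\le c_1\sqrt{h\log(n)/(npk)}$ with probability at least $1-O(n^{-10})$.*

For top-$K$ ranking, the natural level is the $K$th largest score.

**Corollary 3.4 (Top-$K$ Recovery).** *Let $\pi_1\ge\dots\ge\pi_n$ and $\Delta=1-\pi_{K+1}/\pi_K>0$. Suppose that $M(\pi_K)p\ge c_0\log n$ and $N(\pi_K)pk\ge\max\{c_0,9c_1^2\}\log(n)/\Delta^2$. Then the $K$ largest entries of $\hat{\boldsymbol\pi}$ are those indexed by $[K]$, with probability at least $1-O(n^{-10})$.*

*Proof.* Take $\theta=\pi_K$. For $i\le K<j$, we get $\hat\pi_i\ge(1-\Delta/3)\pi_K>\pi_{K+1}+\Delta\pi_K/3\ge\hat\pi_j$. ∎

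## 4 Main Results on Optimality

The lower bounds in this section hold with probability of order $n^{-1/2}$ or $n^{-1}$. They therefore apply to guarantees with failure probability $O(n^{-5})$, as in [13], or smaller. We do not claim that the logarithm is always necessary at constant confidence. The proofs are in Appendix C. Throughout, $o$ denotes an item of largest score.

### 4.1 Lower Bounds for All Estimators

Here the adversary adds nothing. The *relative error* of an estimate $\tilde{\boldsymbol\pi}$ is $\|\tilde{\boldsymbol\pi}-\boldsymbol\pi\|_\infty/\|\boldsymbol\pi\|_\infty$, where $\boldsymbol\pi$ is the vector that generated the data.

**Proposition 4.1 (Local Optimality of the Rate).** *Let $\boldsymbol\alpha$ be any score vector with $N\ge2$, and suppose that $\xi\triangleq\sqrt{\log(n)/(Npk)}\le1$. Obtain $\boldsymbol\alpha'$ by multiplying $\alpha_o$ by $1+\xi$. Under at least one of $\boldsymbol\alpha$ and $\boldsymbol\alpha'$, any given estimator has relative error at least $\xi/9$ with probability at least $1/(4\sqrt n)$.*

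**Proposition 4.2 (Necessity of the Density Condition).** *Let $m\in\{2,\dots,n\}$, $p\le1/2$, and $mp\le\log(n)/4$. For every $k$, there are two score vectors with $N\in[m/2,m+1]$ such that, under at least one of them, any given estimator has relative error at least $1/9$ with probability at least $1/(4\sqrt n)$.*

### 4.2 Item-Wise Lower Bounds for Spectral Method

The quantity $N(\pi_i)$ in (3) is also the correct one. An adversary attains the bound by repeatedly comparing item $i$ with the strongest item.

**Theorem 4.3 (Tightness for Every Item).** *Let $n$ exceed an absolute constant, let $\boldsymbol\pi$ be any score vector, and let $i\ne o$ satisfy $N(\pi_i)pk\ge\log n$. Suppose that the adversary adds $\lceil M(\pi_i)pk\rceil$ comparisons between $i$ and $o$. With probability at least $1/(2n)$, every stationary distribution of $\hat S$ satisfies*

$$
\max_{j\in\{i,o\}}\left|\frac{\hat\pi_j}{\pi_j}-1\right|\ge\frac1{100}\sqrt{\frac{\log n}{N(\pi_i)\,pk}}.
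$$

## 5 Analysis and Proof Sketches for Main Results

We move from the expected chain to the observed chain by revealing the *upsets*, the comparisons won by the weaker item, at random times. While the stationary distribution stays near its initial value, the chain satisfies a Poincaré inequality whatever the outcomes are. That inequality in turn limits the motion of the stationary distribution. This section sets up the argument and states its four lemmas.

### 5.1 A Poincaré Inequality for All Nearby Distributions

Fix $\theta$ satisfying (1), write $M=M(\theta)$, and define

$$
\nu_i\triangleq\frac{\min\{\pi_i,\theta\}}{\theta M},\qquad\sigma_i\triangleq\frac{\max\{\pi_i,\theta\}}{\|\boldsymbol\pi\|_\infty}.
$$

Then $\boldsymbol\nu$ is a probability vector, and

$$
\|\boldsymbol\nu\|_\infty=\frac1M,\qquad\frac{\theta}{\|\boldsymbol\pi\|_\infty}\le\sigma_i\le1,\qquad\sigma_i\nu_i=\frac{\pi_i}{M\|\boldsymbol\pi\|_\infty}. \tag{4}
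$$

We also set

$$
\Lambda\triangleq\frac{N(\theta)pk}{256},\qquad\delta\triangleq\sqrt{\frac{\log n}\Lambda},\qquad L\triangleq\log(n^2\Lambda),\qquad\kappa\triangleq\frac{3L}{\Lambda\log n}.
$$

By (1), taking $c_0$ large makes $n$, $M$, and $\Lambda$ large and $\delta$ small. Since $\log\Lambda\le\sqrt\Lambda$,

$$
\frac L\Lambda\le3\delta,\qquad\frac6\Lambda\le\kappa\le\frac{9\delta}{\log n}. \tag{5}
$$

Let $\Gamma_i$ be the set of neighbors of $i$ in $\mathcal G_0$. We use $2n$ *test sets* $B$, each with a scale $a_B$. The singletons have $a_B=1/M$, and the sets $\Gamma_i$ have $a_B=p$. In both cases, $a_B\ge1/M\ge1/n$. Define

$$
\|\boldsymbol\mu-\boldsymbol\mu'\|_*\triangleq\max_{B\text{ a test set}}\frac{|\mu(B)-\mu'(B)|}{a_B}.
$$

A positive probability vector $\boldsymbol\mu$ is *admissible* if $\|\boldsymbol\mu-\boldsymbol\nu\|_*\le1/20$. This imposes no lower bound on the individual entries of very weak items.

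**Lemma 5.1 (Uniform Poincaré Inequality).** *With probability at least $1-O(n^{-10})$ over $\mathcal G_0$, every admissible $\boldsymbol\mu$ satisfies $\mu(B)\le2a_B$ for all test sets, and*

$$
\forall f,\quad\sum_{\{i,j\}\in\mathcal E_0}\min\{\mu_i,\mu_j\}\,(f(i)-f(j))^2\ge\frac{Mp}{128}\operatorname{Var}_\mu(f).
$$

From now on, we condition on such a base graph and on the adversary's choices. Taking $\boldsymbol\mu=\boldsymbol\nu$ shows that $\mathcal G_0$ is connected.

### 5.2 The Effect of One Comparison

Let $\mathcal C$ be the set of all scheduled comparisons, with repetitions treated as distinct elements. Label the items in $e\in\mathcal C$ as $x_e,y_e$ so that $\pi_{x_e}\le\pi_{y_e}$. The upset probability is $r_e\triangleq\pi_{x_e}/(\pi_{x_e}+\pi_{y_e})\le1/2$. We abbreviate the items to $x,y$ when $e$ is clear, and put $\nabla_ef\triangleq f(x)-f(y)$.

For $\boldsymbol z\in[0,1]^{\mathcal C}$, let $Q(\boldsymbol z,0)$ be the continuous-time generator to which each $e$ contributes rate $\sigma_x(1-z_e)$ from $x$ to $y$ and rate $\sigma_yz_e$ from $y$ to $x$. By (4) and detailed balance, $Q(\boldsymbol r,0)$ has stationary distribution $\boldsymbol\nu$. If $\boldsymbol z$ is the indicator vector of the observed upsets, then

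$$
Q(\boldsymbol z,0)=d\operatorname{diag}(\boldsymbol\sigma)(\hat S-I). \tag{6}
$$

For $\varepsilon>0$, the generator $Q=Q(\boldsymbol z,\varepsilon)\triangleq Q(\boldsymbol z,0)+\varepsilon(n^{-1}\mathbf 1\mathbf 1^{\mathrm T}-I)$ is irreducible. Let $\boldsymbol\mu$ be its stationary distribution. For $B\subseteq[n]$, let $g^B$ solve the Poisson equation

$$
-Qg^B=\mathbf 1_B-\mu(B),\qquad\mu(g^B)=0,
$$

and write $g^i=g^{\{i\}}$. Finally, define

$$
m_e\triangleq\sigma_x\mu_x+\sigma_y\mu_y,\qquad F_e\triangleq\sigma_x\mu_x(1-z_e)+\sigma_y\mu_yz_e,\qquad\rho_e\triangleq\sigma_x\nabla_eg^x+\sigma_y\nabla_eg^y.
$$

Thus $F_e$ is the stationary flow carried by $e$. If $\boldsymbol\mu$ is admissible, then $m_e\le4/M$.

**Lemma 5.2 (Bounds for the Poisson Equation).** *Let $0<\varepsilon\le1/n$, and suppose that $\boldsymbol\mu$ is admissible.*

*(a) For every $B\subseteq[n]$, we have $\sum_eF_e(\nabla_eg^B)^2\le2\mu(B)/\Lambda$ and $\operatorname{osc}(g^B)\le3\log(n\Lambda/\varepsilon)/\Lambda$.*

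*(b) If $\varepsilon=1/n$, then $\operatorname{osc}(g^B)\le\kappa Ma_B$ for every test set. In particular, $|\rho_e|\le2\kappa$.*

*(c) If $\varepsilon=1/n$, then $\sum_eF_e|\rho_e\nabla_eg^B|\le25\kappa a_B\log n$ for every test set.*

**Lemma 5.3 (Changing One Comparison).** *Let $\varepsilon=1/n$, and suppose that $\boldsymbol\mu$ is admissible. Replace one coordinate $z_e$ by $z_e+s\in[0,1]$, and mark the new quantities with primes. For every $B\subseteq[n]$,*

$$
\mu'(B)-\mu(B)=\frac{s\,m_e\nabla_eg^B}{1-s\rho_e},\qquad\nabla_e(g^B)'=\frac{\nabla_eg^B}{1-s\rho_e}.
$$

*Moreover, $1-s\rho_e\in[1/2,3/2]$ and $\|\boldsymbol\mu'-\boldsymbol\mu\|_*\le8\kappa$.*

### 5.3 Proof Sketch of Theorem 3.1

Let $\tau_e$ be independent and uniform on $[0,1/r_e]$, and let $U_t\triangleq\{e:\tau_e\le t\}$ for $t\in[0,1]$. Then $U_1$ has the law of the set of upsets, and we identify the two. A comparison outside $U_t$ enters at rate

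$$
\eta_e(t)\triangleq\frac{r_e}{1-r_et}.
$$

We let $z_e$ be the conditional probability of an upset at time $t$. By Lemma 5.3, $\mu(B)$ then evolves as a martingale plus a drift. Parts (a), (b), and (c) of Lemma 5.2 are designed to control the variance, the jumps, and the drift, respectively.

One difficulty remains. The variance and the drift weight a comparison by $\eta_em_e$, whereas Lemma 5.2 weights it by $F_e$. Near $t=1$, an upset can still occur on a comparison that carries almost no flow. However, that comparison does carry flow just *after* the upset. The next lemma lets us use the flow after the jump.

**Lemma 5.4 (Time Reversal).** *For $U\subseteq\mathcal C$ and $e\notin U$, let $\varphi_e(t,U)\in[0,b]$ be measurable in $t$. Suppose that $\sum_{e\in U}\varphi_e(t,U\setminus\{e\})\le A$ for all $t$ and $U$. Then, for $u>0$,*

$$
\mathbb P\left(\int_{1/2}^1\sum_{e\notin U_t}\eta_e(t)\,\varphi_e(t,U_t)\,dt\ge4A+4bu\right)\le\exp(-u).
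$$

Freedman's inequality then shows that $\boldsymbol\mu$ stays within $O(\delta)$ of $\boldsymbol\nu$ in $\|\cdot\|_*$, so admissibility is never lost. We finish by removing the teleportation and the factors $\sigma_i$.

## References

[1] A. Agarwal, P. Patil, and S. Agarwal. Accelerated spectral ranking. *ICML*, 2018.

[2] H. Bong and A. Rinaldo. Generalized results for the existence and consistency of the MLE in the Bradley-Terry-Luce model. arXiv:2110.11487, 2021.

[3] R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. *Biometrika* 39, 1952.

[4] Y. Chen, J. Fan, C. Ma, and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* 47, 2019.

[5] Y. Chen and C. Suh. Spectral MLE: Top-$K$ rank aggregation from pairwise comparisons. *ICML*, 2015.

[6] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

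[7] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23, 1995.

[8] R. Han, Y. Luo, and Y. Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237, 2026.

[9] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47, 1979.

[10] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[11] P. Klein and N. E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44, 2015.

[12] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. *FOCS*, 2016.

[13] D. Lee, A. Makur, and J. Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854, 2026.

[14] D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. AMS, 2009.

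[15] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[16] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[17] S. Negahban, S. Oh, and D. Shah. Rank centrality: Ranking from pairwise comparisons. *Oper. Res.* 65, 2017.

[18] L. Page, S. Brin, R. Motwani, and T. Winograd. The PageRank citation ranking. Stanford InfoLab, 1999.

[19] A. Schild. An almost-linear time algorithm for uniform random spanning tree generation. *STOC*, 2018.

[20] P. J. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.* 5, 1968.

[21] Y. Yang, A. Chen, L. Orecchia, and C. Ma. Top-$K$ ranking with a monotone adversary. *COLT*, 2024.

[22] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

## A Introduction to Appendices

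Besides the Chernoff and Bernstein inequalities, we use the following standard results.

- **Cheeger's inequality [14].** Let $P$ be reversible with respect to $\boldsymbol\mu$. Suppose that $\sum_{i\in S,j\notin S}\mu_iP_{ij}\ge\phi\,\mu(S)$ whenever $\mu(S)\le1/2$. Then $\sum_{i<j}\mu_iP_{ij}(f(i)-f(j))^2\ge(\phi^2/2)\operatorname{Var}_\mu(f)$ for all $f$.
- **Freedman's inequality [6, 7].** Let $X$ be a martingale on $[0,1]$ with $X_0=0$, jumps of magnitude at most $b$, and total predictable quadratic variation $V$. Then $\mathbb P(\sup_t|X_t|\ge u,\ V\le v)\le2\exp(-u^2/(2v+2bu))$.
- **Exponential formula [10].** Consider finitely many counting processes with bounded intensities $\lambda_e$ and no common jumps. Let $\psi_e$ be bounded and predictable, and let $W$ be the sum of $\psi_e$ over all jumps in a bounded time interval. Then $\mathbb E\exp\big(W-\int\sum_e\lambda_e(\exp(\psi_e)-1)\,dt\big)=1$, with the integral over that interval.
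- **Bretagnolle-Huber inequality [9].** For every event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-D_{\mathrm{KL}}(\mathbb P\|\mathbb P'))$.
- **Reverse Chernoff bound [11].** Let $W\sim\mathsf{Binomial}(\ell,q)$ with $q,\xi\in(0,1/2]$ and $\xi^2q\ell\ge3$. Each of the events $W\ge(1+\xi)q\ell$ and $W\le(1-\xi)q\ell$ has probability at least $\exp(-9\xi^2q\ell)$.

## B Proofs on Spectral Method

### B.1 Proof of Lemma 5.1

Let $A$ be the adjacency matrix of $\mathcal G_0$. The sum $\nu(\Gamma_i)=\sum_jA_{ij}\nu_j$ has mean $p(1-\nu_i)$, variance at most $p/M$, and summands at most $1/M$. Since $Mp\ge c_0\log n$, Bernstein's inequality gives, with probability $1-O(n^{-10})$,

$$
\forall i,\quad|\nu(\Gamma_i)-p|\le p/40. \tag{7}
$$

A binomial variable $X$ satisfies $\mathbb P(X\ge1.2\,\mathbb EX+u)\le\exp(-0.3u)$, by the Chernoff bound and $\exp(0.3)-1\le0.36$. Apply this to the number of edges inside each nonempty set $S$, with $u=40|S|\log n$. Except with probability $\sum_{s\ge1}n^sn^{-12s}=O(n^{-11})$,

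$$
\forall S,\quad\sum_{i,j\in S}A_{ij}\le1.2\,p|S|(|S|-1)+80|S|\log n.
$$

Average this inequality over a random set that contains each $i$ independently with probability $v_i$. We obtain

$$
\forall\boldsymbol v\in[0,1]^n,\quad\boldsymbol v^{\mathrm T}A\boldsymbol v\le1.2\,p\|\boldsymbol v\|_1^2+80\|\boldsymbol v\|_1\log n. \tag{8}
$$

Assume (7) and (8), and let $\boldsymbol\mu$ be admissible. Then $\mu_i\le2/M$ and $0.9p\le\mu(\Gamma_i)\le1.1p$, which proves the first claim. If $\mu(S)\le1/2$, then (8) with $v_i=(M/2)\mu_i\mathbf 1_S(i)$ gives

$$
\sum_{i,j\in S}A_{ij}\mu_i\mu_j\le1.2\,p\,\mu(S)^2+\frac{160\log n}M\mu(S)\le0.65\,p\,\mu(S).
$$

Subtracting from $\sum_{i\in S}\mu_i\mu(\Gamma_i)\ge0.9p\mu(S)$ yields $\sum_{i\in S,j\notin S}A_{ij}\mu_i\mu_j\ge p\mu(S)/4$.

The off-diagonal entries $P_{ij}=A_{ij}\mu_j/(2p)$ have row sums below one. They define a chain that is reversible with respect to $\boldsymbol\mu$. Cheeger's inequality with $\phi=1/8$ gives

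$$
\sum_{\{i,j\}\in\mathcal E_0}\mu_i\mu_j(f(i)-f(j))^2\ge\frac p{64}\operatorname{Var}_\mu(f).
$$

The lemma follows from $\min\{\mu_i,\mu_j\}\ge(M/2)\mu_i\mu_j$. ∎

### B.2 Proof of Lemma 5.2

For every $\boldsymbol z$, (4) gives $F_e\ge(\theta/\|\boldsymbol\pi\|_\infty)\min\{\mu_x,\mu_y\}$. Each base edge carries at least $k$ comparisons, and $\theta M/\|\boldsymbol\pi\|_\infty=N(\theta)$. Hence stationarity and Lemma 5.1 imply, for all $f$,

$$
2\langle f,-Qf\rangle_\mu=\sum_{i\ne j}\mu_iQ_{ij}(f(i)-f(j))^2\ge\sum_eF_e(\nabla_ef)^2\ge2\Lambda\operatorname{Var}_\mu(f). \tag{9}
$$

Reversibility is not needed here. Now put $f=\mathbf 1_B-\mu(B)$, $g=g^B$, and $P_t=\exp(tQ)$, so that $g=\int_0^\infty P_tf\,dt$. Differentiating $\|P_tf\|_\mu^2$ and using (9), we get

$$
\|P_tf\|_\mu\le\exp(-\Lambda t)\|f\|_\mu,\qquad\|g\|_\mu\le\|f\|_\mu/\Lambda,\qquad\|f\|_\mu^2\le\mu(B). \tag{10}
$$

**Part (a).** By (9) and (10), $\sum_eF_e(\nabla_eg)^2\le2\langle g,f\rangle_\mu\le2\mu(B)/\Lambda$.

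For the oscillation, let $T=\log(n\Lambda/\varepsilon)/\Lambda\ge1/\Lambda$ and $v=\int_T^\infty P_tf\,dt$. The resolvent $R=(\varepsilon I-Q(\boldsymbol z,0))^{-1}$ is entry-wise nonnegative, and $R\mathbf 1=\mathbf 1/\varepsilon$. Stationarity reads $\boldsymbol\mu^{\mathrm T}=(\varepsilon/n)\mathbf 1^{\mathrm T}R$, so $R_{ij}\le n\mu_j/\varepsilon$. The equation $-Qv=P_Tf$ shows that $v-RP_Tf$ is constant. Also,

$$
\|RP_Tf\|_\infty\le\frac n\varepsilon\,\mu(|P_Tf|)\le\frac n\varepsilon\exp(-\Lambda T)=\frac1\Lambda.
$$

Thus $\operatorname{osc}(v)\le2/\Lambda$. Since $-\mu(B)\le P_tf\le1-\mu(B)$, we conclude that $\operatorname{osc}(g)\le T+2/\Lambda\le3T$. As $\mu(v)=0$, we also obtain

$$
\min g\ge-\mu(B)T-2/\Lambda. \tag{11}
$$

**Part (b).** Now $T=L/\Lambda$. For $B=\Gamma_i$, part (a) gives $\operatorname{osc}(g)\le\kappa\log n\le\kappa Mp$.

For $B=\{i\}$, we have $(Qg)(j)=\mu_i>0$ at every $j\ne i$, so $g$ attains its maximum at $i$. Furthermore, $\mu_ig(i)=\langle g,f\rangle_\mu\le\mu_i/\Lambda$. By (11), (5), and $\mu_i\le2/M\le1/\log n$,

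$$
\operatorname{osc}(g^i)\le\frac3\Lambda+\frac L{\Lambda\log n}\le\kappa.
$$

**Part (c).** Write $a=a_B$. Recall that $a\ge1/n$ and $\mu(|f|)\le2\mu(B)\le4a$. Define

$$
w(i)\triangleq|g(i)|+\frac a\Lambda,\qquad\bar w_e\triangleq\max\{w(x),w(y)\},\qquad D\triangleq\sum_e\frac{F_e(\nabla_eg)^2}{\bar w_e}.
$$

We have $\mu(|P_tf|)\le\min\{4a,\exp(-\Lambda t)\}$. Splitting the time integral at $\log(n)/\Lambda$ gives

$$
\mu(w)\le\frac{4a\log n}\Lambda+\frac1{n\Lambda}+\frac a\Lambda\le\frac{6a\log n}\Lambda. \tag{12}
$$

To bound $D$, take a function $\psi$ with $\psi'(0)=0$ and $\psi''(u)=1/(|u|+a/\Lambda)$. By Taylor's theorem,

$$
\psi(g(j))-\psi(g(i))\ge\psi'(g(i))\,(g(j)-g(i))+\frac{(g(j)-g(i))^2}{2\max\{w(i),w(j)\}}.
$$

Multiply by $\mu_iQ_{ij}$ and sum over $i\ne j$. The left side vanishes by stationarity, so $D\le2\mu(\psi'(g)f)$. Since $|\psi'(u)|=\log(1+\Lambda|u|/a)\le\log n+\Lambda|u|$, (10) gives

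$$
D\le8a\log n+2\Lambda\|g\|_\mu\|f\|_\mu\le12a\log n. \tag{13}
$$

Let $i$ be either item in $e$. Put $\gamma=|\nabla_eg|$ and $\beta=|\nabla_eg^i|$. Then $\beta\le\kappa$ by part (b), and $\bar w_e\le w(i)+\gamma$. Therefore

$$
\gamma\beta\le\frac{\kappa\gamma^2}{2\bar w_e}+\frac{\bar w_e\beta^2}{2\kappa}\le\frac{\kappa\gamma^2}{2\bar w_e}+\frac{w(i)\beta^2}{2\kappa}+\frac{\gamma\beta}2,
$$

that is, $\gamma\beta\le\kappa\gamma^2/\bar w_e+w(i)\beta^2/\kappa$. Multiply by $F_e$ and sum over $e$ and its two items. Using $\sigma_i\le1$, part (a), (12), and (13), we find

$$
\sum_eF_e|\rho_e\nabla_eg|\le2\kappa D+\frac1\kappa\sum_iw(i)\frac{2\mu_i}\Lambda\le24\kappa a\log n+\frac{12a\log n}{\kappa\Lambda^2}.
$$

The last expression is at most $25\kappa a\log n$ because $\kappa\Lambda\ge6$. ∎

### B.3 Proof of Lemma 5.3

If $Q'$ is any generator and $\boldsymbol\mu'$ is any stationary distribution of $Q'$, the Poisson equation gives

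$$
\mu'(B)-\mu(B)=\mu'(-Qg^B)=\mu'\big((Q'-Q)g^B\big). \tag{14}
$$

In the present case, $(Q'-Q)f=s(\nabla_ef)(\sigma_x\mathbf 1_{\{x\}}+\sigma_y\mathbf 1_{\{y\}})$. Hence $\mu'(B)-\mu(B)=sm_e'\nabla_eg^B$. Applying this to $\{x\}$ and $\{y\}$ gives $m_e'-m_e=sm_e'\rho_e$. Since $|s\rho_e|\le2\kappa\le1/2$, the first formula follows.

Next, the Poisson equations show that $Q$ maps

$$
(g^B)'-g^B-s\big(\nabla_e(g^B)'\big)(\sigma_xg^x+\sigma_yg^y)
$$

to a constant. That constant has $\mu$-mean zero and so vanishes. By irreducibility, the displayed function is constant, and applying $\nabla_e$ proves the second formula.

Finally, every test set satisfies $|\mu'(B)-\mu(B)|\le2\cdot(4/M)\cdot\kappa Ma_B=8\kappa a_B$. ∎

### B.4 Proof of Lemma 5.4

By scaling, assume that $b=1$. Let $H$ be the integral in the statement, and let

$$
W\triangleq\sum_{e:\,1/2<\tau_e\le1}\varphi_e(\tau_e,U_{\tau_e}\setminus\{e\}).
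$$

Apply the exponential formula in forward time to $-W$. Since $1-\exp(-\varphi)\ge\varphi/2$ on $[0,1]$, we get $\mathbb E\exp(H/2-W)\le1$.

Given $U_1$, the times $(\tau_e)_{e\in U_1}$ are independent and uniform on $[0,1]$. Thus, as $t$ decreases from $1$, each element of $U_t$ leaves at rate $1/t$. In this direction, $U_{\tau_e}$ is the state just before $e$ leaves, so the summands of $W$ are again predictable. Moreover,

$$
\int_{1/2}^1\frac1t\sum_{e\in U_t}\big(\exp(\varphi_e(t,U_t\setminus\{e\}))-1\big)\,dt\le2A\log2\le2A.
$$

The exponential formula in reverse time therefore gives $\mathbb E\exp(W)\le\exp(2A)$. By the Cauchy-Schwarz inequality,

$$
\mathbb E\exp(H/4)\le\big(\mathbb E\exp(H/2-W)\big)^{1/2}\big(\mathbb E\exp(W)\big)^{1/2}\le\exp(A).
$$

Markov's inequality completes the proof. ∎

### B.5 Proof of Theorem 3.1

For a *state* $(t,U)$ with $t\in[0,1]$ and $U\subseteq\mathcal C$, define

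$$
z_e(t,U)\triangleq\begin{cases}1,&e\in U,\\(1-t)\,\eta_e(t),&e\notin U.\end{cases}
$$

We evaluate the quantities of Section 5.2 at this $\boldsymbol z$ and at $\varepsilon=1/n$. For $e\notin U$, put $s_e\triangleq1-z_e=(1-r_e)/(1-r_et)$. Direct calculation and $r_e\le1/2$ give

$$
\frac{\partial z_e}{\partial t}=-\eta_es_e,\qquad\eta_e\le s_e. \tag{15}
$$

Let $\boldsymbol\mu^{(t)}$ be the stationary distribution at $(t,U_t)$. Note that $\boldsymbol z(0,\emptyset)=\boldsymbol r$, while $\boldsymbol z(1,U_1)$ is the indicator vector of the upsets.

Call a state *good* if $\|\boldsymbol\mu-\boldsymbol\nu\|_*\le1/40$, and let $\chi(t,U)$ be the indicator of this property. We take $c_0$ so large that $8\kappa\le1/40$. By Lemma 5.3, adding one comparison to the set $U$ of a good state leaves the stationary distribution admissible.

**Step 1: The initial state.** Let $\boldsymbol\mu$ be stationary for $Q(\boldsymbol z,\varepsilon)$ with $\varepsilon>0$, and let $\boldsymbol\mu'$ be stationary for $Q(\boldsymbol z,\varepsilon')$ with $\varepsilon'\ge0$. By (14),

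$$
|\mu'(B)-\mu(B)|\le|\varepsilon'-\varepsilon|\operatorname{osc}(g^B). \tag{16}
$$

Since $Q(\boldsymbol r,0)$ is irreducible, the stationary distribution of $Q(\boldsymbol r,\varepsilon)$ is smooth in $\varepsilon\in[0,1/n]$ and equals $\boldsymbol\nu$ at zero. Increase $\varepsilon$ from zero. As long as the distribution remains admissible, (16), Lemma 5.2(a), and $a_B\ge1/n$ bound its $\|\cdot\|_*$-distance from $\boldsymbol\nu$ by

$$
n\int_0^{1/n}\frac{3\log(n\Lambda/\varepsilon)}\Lambda\,d\varepsilon=\frac{3(L+1)}\Lambda\le18\delta<\frac1{40}.
$$

By continuity, it is admissible on the whole interval. Thus

$$
\|\boldsymbol\mu^{(0)}-\boldsymbol\nu\|_*\le18\delta. \tag{17}
$$

**Step 2: A common bound for the variance and the drift.** Fix a test set $B$, write $a=a_B$, and define

$$
\Phi_e\triangleq\frac{\Lambda(\nabla_eg^B)^2}{Ma^2}+\frac{|\rho_e\nabla_eg^B|}{\delta a}.
$$

Whenever $\boldsymbol\mu$ is admissible, Lemma 5.2 and (5) give

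$$
\sum_eF_e\Phi_e\le\frac4{Ma}+\frac{25\kappa\log n}\delta\le229,\qquad m_e\Phi_e\le4\Lambda\kappa^2+\frac{8\kappa^2}\delta\le\frac C{\log n}. \tag{18}
$$

We claim that, with probability at least $1-n^{-11}$,

$$
\mathcal I\triangleq\int_0^1\chi(t,U_t)\sum_{e\notin U_t}\eta_em_e\Phi_e\,dt\le C. \tag{19}
$$

If $t\le1/2$, then $\eta_e\le2z_e$ and $\eta_e\le s_e$, so $\eta_em_e\le2F_e$. If $\sigma_y\mu_y<\sigma_x\mu_x$, then $\eta_em_e\le2s_e\sigma_x\mu_x\le2F_e$ as well. By (18), the terms of these two kinds contribute at most $458$ to $\mathcal I$.

The remaining terms form the integral in Lemma 5.4 with

$$
\varphi_e(t,U)\triangleq\chi(t,U)\,\mathbf 1\{\sigma_y\mu_y\ge\sigma_x\mu_x\}\,m_e\Phi_e\le\frac C{\log n}.
$$

To verify the hypothesis of that lemma, fix $(t,U)$ and mark its quantities with primes. Suppose that $e\in U$ has $\varphi_e(t,U\setminus\{e\})>0$, and let unprimed quantities refer to $(t,U\setminus\{e\})$. That state is good, so $\boldsymbol\mu'$ is admissible. Lemmas 5.2(b) and 5.3 give $|\mu_y'-\mu_y|\le2\kappa m_e$. Since $z_e'=1$,

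$$
F_e'=\sigma_y\mu_y'\ge\frac{m_e}2-2\kappa m_e\ge\frac{m_e}4.
$$

The second formula of Lemma 5.3 also gives $\rho_e'=\rho_e/(1-s_e\rho_e)$, and hence $\Phi_e=(1-s_e\rho_e)^2\Phi_e'\le\frac94\Phi_e'$. Therefore, either every term of the following sum vanishes, or (18) applies at $(t,U)$ and

$$
\sum_{e\in U}\varphi_e(t,U\setminus\{e\})\le9\sum_eF_e'\Phi_e'\le9\cdot229.
$$

Lemma 5.4 with $u=11\log n$ now proves (19).

**Step 3: The martingale.** For $e\notin U$, let $J_e(t,U)$ be the change in $\mu(B)$ caused by adding $e$ to $U$. At a good state, Lemma 5.3 gives

$$
(1-s_e\rho_e)J_e=s_em_e\nabla_eg^B,\qquad|J_e|\le2m_e|\nabla_eg^B|\le8\kappa a\le\frac{72\delta a}{\log n}. \tag{20}
$$

Define the martingale

$$
X_t\triangleq\sum_{e:\,\tau_e\le t}(\chi J_e)(\tau_e,U_{\tau_e}\setminus\{e\})-\int_0^t\sum_{e\notin U_u}\eta_e(u)\,(\chi J_e)(u,U_u)\,du.
$$

By (20) and $m_e\le4/M$, its predictable quadratic variation satisfies

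$$
V=\int_0^1\chi\sum_{e\notin U_t}\eta_eJ_e^2\,dt\le\frac{16a^2}\Lambda\,\mathcal I=\frac{16\delta^2a^2}{\log n}\,\mathcal I.
$$

Similarly,

$$
Y\triangleq\int_0^1\chi\sum_{e\notin U_t}\eta_e|\rho_eJ_e|\,dt\le2\delta a\,\mathcal I.
$$

Combine these bounds with (19), (20), and Freedman's inequality, and take a union bound over the $2n$ test sets. With probability at least $1-O(n^{-10})$,

$$
\sup_t|X_t|+Y\le C\delta a_B\quad\text{for every test set }B. \tag{21}
$$

**Step 4: The process stays good.** Assume (21). Let $t_*$ be the infimum of the times at which $(t,U_t)$ is not good, with $t_*=1$ if there are none. Goodness is a closed condition, so the state just before any jump at a time $\tau_e\le t_*$ is good.

Letting $s\to0$ in Lemma 5.3 gives $\partial\mu(B)/\partial z_e=m_e\nabla_eg^B$. Between jumps and before $t_*$, (15) and (20) thus yield

$$
\frac{d}{dt}\mu^{(t)}(B)=-\sum_{e\notin U_t}\eta_e(1-s_e\rho_e)J_e.
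$$

Adding the jumps, we obtain, for $t\le t_*$,

$$
\mu^{(t)}(B)-\mu^{(0)}(B)=X_t+\int_0^t\chi\sum_{e\notin U_u}\eta_es_e\rho_eJ_e\,du.
$$

By (17) and (21), $\|\boldsymbol\mu^{(t_*)}-\boldsymbol\nu\|_*\le C\delta$. This constant does not depend on $c_0$ once $c_0$ is large, so we may assume that $C\delta<1/40$. If $t_*<1$, right-continuity would keep the state good on an interval beyond $t_*$, which is a contradiction. Hence

$$
\|\boldsymbol\mu^{(1)}-\boldsymbol\nu\|_*\le C\delta.
$$

**Step 5: Returning to $\hat S$.** Let $\hat{\boldsymbol\nu}$ be any stationary distribution of the generator (6). By (16), Lemma 5.2(a), and (5),

$$
\forall B\subseteq[n],\quad|\hat\nu(B)-\mu^{(1)}(B)|\le\frac{3L}{n\Lambda}\le\frac{9\delta}n<\frac12.
$$

Two stationary distributions therefore cannot have disjoint supports. It follows that the chain has a single closed class and that $\hat{\boldsymbol\nu}$ is unique. Moreover,

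$$
\|\hat{\boldsymbol\nu}-\boldsymbol\nu\|_\infty\le\zeta/M,\qquad\text{where }\zeta\triangleq C\delta\le1/2.
$$

By (6), $\hat S$ has the unique stationary distribution $\hat\pi_i=\sigma_i\hat\nu_i/\hat\Sigma$, where $\hat\Sigma=\sum_j\sigma_j\hat\nu_j$. By (4), $\pi_i=\sigma_i\nu_i/\Sigma$, where $\Sigma=\sum_j\sigma_j\nu_j=1/(M\|\boldsymbol\pi\|_\infty)$.

The difference $\sigma_j-\theta/\|\boldsymbol\pi\|_\infty$ vanishes unless $\pi_j>\theta$, and in that case $\nu_j=1/M$. Hence

$$
|\hat\Sigma-\Sigma|=\Big|\sum_j\Big(\sigma_j-\frac\theta{\|\boldsymbol\pi\|_\infty}\Big)(\hat\nu_j-\nu_j)\Big|\le\zeta\sum_j\sigma_j\nu_j=\zeta\Sigma.
$$

In addition, $\sigma_i|\hat\nu_i-\nu_i|/\Sigma\le\zeta\max\{\pi_i,\theta\}$. We conclude that

$$
|\hat\pi_i-\pi_i|\le\frac{\zeta\max\{\pi_i,\theta\}+\zeta\pi_i}{1-\zeta}\le4\zeta\max\{\pi_i,\theta\}.
$$

Since $\delta=16\sqrt{\log(n)/(N(\theta)pk)}$, the theorem follows. ∎

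## C Proofs on Optimality

### C.1 Proof of Proposition 4.1

Since $\pi_o\le1/2$ and $\xi\le1$,

$$
\pi_o'-\pi_o=\frac{\xi\pi_o(1-\pi_o)}{1+\xi\pi_o}\ge\frac{\xi\pi_o}3,\qquad\|\boldsymbol\pi\|_\infty+\|\boldsymbol\pi'\|_\infty\le3\pi_o. \tag{22}
$$

Thus no estimate has relative error below $\xi/9$ for both vectors.

The two data distributions $\mathbb P$ and $\mathbb P'$ differ only in the comparisons involving $o$. Against item $j$, the log-odds change by $\log(1+\xi)\le\xi$, and the Bernoulli variance is at most $\alpha_j/\alpha_o$ at all intermediate log-odds. By Taylor's theorem for the log-partition function, one such comparison contributes at most $\xi^2\alpha_j/(2\alpha_o)$ to the divergence. Therefore

$$
D_{\mathrm{KL}}(\mathbb P\|\mathbb P')\le\frac{\xi^2Npk}2=\frac{\log n}2.
$$

By the Bretagnolle-Huber inequality, the two failure probabilities sum to at least $1/(2\sqrt n)$. ∎

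### C.2 Proof of Proposition 4.2

Let $\alpha_j=1$ for $j\le m$ and $\alpha_j=1/(2nk)$ otherwise. Obtain $\boldsymbol\alpha'$ by doubling $\alpha_1$. Both vectors have $N\in[m/2,m+1]$. By (22) with $\xi=1$, no estimate has relative error below $1/9$ for both.

Let $E$ be the event that item $1$ has no neighbor in $\{2,\dots,m\}$ and wins all of its comparisons. Under $\boldsymbol\alpha$,

$$
\mathbb P(E)\ge\frac{(1-p)^m}2\ge\frac{\exp(-2mp)}2\ge\frac1{2\sqrt n}.
$$

Each data set in $E$ is at least as likely under $\boldsymbol\alpha'$ as under $\boldsymbol\alpha$. Hence the two failure probabilities sum to at least $\mathbb P(E)$. ∎

### C.3 Proof of Theorem 4.3

Put $\ell=\lceil M(\pi_i)pk\rceil$, $r=\pi_i/\pi_o$, and $q=r/(1+r)\le1/2$. Since $M(\pi_i)r=N(\pi_i)$ and $r/2\le q\le r$,

$$
\tfrac12N(\pi_i)pk\le q\ell\le2N(\pi_i)pk.
$$

Let $W\sim\mathsf{Binomial}(\ell,q)$ be the number of added comparisons won by $i$, and let $Z^0$ contain the counts from the base comparisons. We have

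$$
\mathbb E\sum_jZ^0_{ij}=pk\sum_{j\ne i}\frac{\pi_j}{\pi_i+\pi_j}\le M(\pi_i)pk\le\ell.
$$

Thus $\sum_jZ^0_{ij}\le2\ell$ with probability at least $1/2$. Fix base data with this property.

Let $u(j)$ be the probability that the walk started at $j$ visits $i$ without first visiting $o$, so that $u(i)=1$ and $u(o)=0$. This function is harmonic off $\{i,o\}$ and does not depend on $W$. For any stationary distribution, the identity $\hat{\boldsymbol\pi}^{\mathrm T}(\hat S-I)u=0$ reads

$$
\hat\pi_o(b_o+W)=\hat\pi_i(b_i+\ell-W), \tag{23}
$$

where $b_o=\sum_jZ^0_{oj}u(j)$ and $b_i=\sum_jZ^0_{ij}(1-u(j))\le2\ell$.

Set $\xi=\sqrt{\log(n)/(9q\ell)}\le1/2$ and $\zeta=\xi/20$. Call a value of $W$ *accurate* if it admits a stationary distribution with $|\hat\pi_j/\pi_j-1|\le\zeta$ for both $j\in\{i,o\}$. For such a distribution, $\hat\pi_i/\hat\pi_o\in[(1-3\zeta)r,(1+3\zeta)r]$. If $w<w'$ are both accurate, then subtracting their equations (23) gives

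$$
w'-w\le6\zeta r\,(b_i+\ell-w)\le18\zeta r\ell\le36\zeta q\ell<2\xi q\ell.
$$

Consequently, at least one of the tails $\{W\le(1-\xi)q\ell\}$ and $\{W\ge(1+\xi)q\ell\}$ contains no accurate value. For $\log n\ge27$, the reverse Chernoff bound gives each tail probability at least $1/n$. Since $W$ is independent of the base data, it is inaccurate with total probability at least $1/(2n)$. Finally,

$$
\zeta\ge\frac1{20}\sqrt{\frac{\log n}{18N(\pi_i)pk}}\ge\frac1{100}\sqrt{\frac{\log n}{N(\pi_i)pk}},
$$

which proves the theorem. ∎
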